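# Dirichlet Boundary Control of the Wave Equation under State Constraints: A Short Proof of the Integral Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Mordukhovich–Raymond necessary optimality conditions for Dirichlet boundary control of the wave equation on a bounded $C^2$ domain. The assumptions are theirs. In particular, the constraint sets are closed and convex, the initial state is interior to the state constraint, and the integrands are convex and $C^1$ with derivatives of linear growth. The multipliers come from one separation of convex sets. The adjoint arc and its traces come from transposing the solution operator, with no approximation of measures and no compactness argument. We correct two misprints in the original statement and show that the multiplier may need an atom at the initial time if the state constraint is not pointwise in time.

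**Key Words.** Optimal control, Wave equation, Dirichlet boundary controls, State constraints, Transposition, Integral maximum principle.

**AMS Classification.** Primary 49K20, 49J20, Secondary 93C20, 35L20.

## 1 Introduction

This paper concerns optimality conditions for the wave equation when the control acts in the Dirichlet boundary condition and the state is constrained. Fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^N$ with $C^2$ boundary $\Gamma$. The state $y$ and the control $u$ are related by

$$
\begin{cases}
y_{tt}-\Delta y=f & \text{in } Q:=\Omega\times]0,T[,\\
y=u & \text{on } \Sigma:=\Gamma\times]0,T[,\\
y(0)=y_0,\quad y_t(0)=y_1 & \text{in } \Omega,
\end{cases}\tag{1.1}
$$

with prescribed $f\in L^1(0,T;H^{-1}(\Omega))$, $y_0\in L^2(\Omega)$ and $y_1\in H^{-1}(\Omega)$. The cost is

$$
J(y,u)=\int_\Omega\phi(x,y(T))\,dx+\int_Q g(x,t,y)\,dxdt+\int_\Sigma h(s,t,u)\,dsdt.
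$$

For given sets $U_{ad}\subset L^2(\Sigma)$ and $\mathcal C\subset C([0,T];L^2(\Omega))$, the problem is

$$
\inf\{J(y,u)\mid (y,u)\text{ solves (1.1)},\ u\in U_{ad},\ y\in\mathcal C\}.\tag{P}
$$

Mordukhovich and Raymond [12] proved an existence theorem and an integral maximum principle for (P); see also [11, 13]. Later work on state-constrained hyperbolic problems includes penalty methods [5], Lavrentiev regularization for distributed controls [6], and Nash games [2]. The only proof of the maximum principle for (P) known to us is the one in [12].

That proof has two parts. First, the adjoint system, whose source is a measure, is solved by approximating the measure with functions. This involves uniform estimates, bounds in a space of functions of bounded variation, weak* compactness and convergence of normal traces, followed by another passage to the limit for a Green formula. Second, the multiplier theorem of Alibert and Raymond [1] is applied on a graph space of the wave operator, with (1.1) as an equality constraint. Its four equality multipliers must then be identified with the adjoint arc and its traces.

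We replace both parts. Composing a measure with the solution operator of (1.1) gives a bounded functional of the data $(f,u,y_0,y_1)$, which is represented by four functions. Two substitutions show that these functions are the adjoint arc and its traces, so the representation is already the Green formula. The multipliers are then obtained by separating two explicit convex sets. Beyond standard functional analysis, the argument uses only the well-posedness of (1.1), due to Lasiecka, Lions and Triggiani [8]. This result is needed to formulate (P) and is quoted in [12]. We recall its classical proof to keep the paper self-contained.

The tools are not new. Separation as a source of multipliers is the scheme of Dubovitskii and Milyutin [4], and transposition is the method of Lions and Magenes [10]. Duality has been used for measure data in elliptic state-constrained problems [3], and for wave equations with sources that are measures in space [7]. Testing with sources that are time derivatives is a familiar device; see [9, Chapter I]. We interpret the traces of the adjoint arc as in [12, 14]. Our contribution is to show that these tools give the theorem directly, with the same notion of adjoint solution as in [12].

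Section 2 states the assumptions and results and explains the corrections to the printed theorem. Section 3 treats the state equation and the existence of optimal controls. The new argument is in Section 4, on the adjoint system, and Section 5, on the optimality conditions.

## 2 Standing Assumptions and Main Results

We begin with the **Notation**. Put

$$
H=L^2(\Omega),\quad V=H_0^1(\Omega),\quad V^*=H^{-1}(\Omega),\quad X=C([0,T];H),\quad \Box=\partial_{tt}-\Delta.
$$

The inner product of $H$ is $(\cdot,\cdot)$, duality pairings are written $\langle\cdot,\cdot\rangle$, and $\nu$ is the outward unit normal to $\Gamma$.

The dual of $X$ is the space $\mathcal M([0,T];H)$ of $H$-valued measures of finite variation. Those with $\mu(\{0\})=0$ form the subspace $\mathcal M_b(]0,T];H)$. Writing $d\mu=\xi\,d|\mu|$ with $\|\xi(t)\|_H=1$, we may also regard $\mu$ as the finite scalar measure $\xi(x,t)\,dx\,d|\mu|(t)$ on $\Omega\times[0,T]$. Its restriction $\mu|_Q$ lies in the space $\mathcal M_b(Q)$ of finite measures on $Q$.

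The **Standing Assumptions** are those of [12]. Call an integrand *admissible* if it is nonnegative, measurable in the space and time variables, almost everywhere continuous and convex in its last variable, and integrable when the last variable is zero.

**(A1)–(A3)** The integrands $\phi$, $g$, $h$ are admissible, and $h(s,t,u)\ge|u|^2$.

**(A4)** The sets $U_{ad}\subset L^2(\Sigma)$ and $\mathcal C\subset X$ are closed and convex. The constant function $t\mapsto y_0$ lies in $\operatorname{int}\mathcal C$. Some feasible pair has finite cost.

**(A5)–(A7)** Almost everywhere, the three integrands are $C^1$ in their last variable and satisfy, for a constant $c$,

$$
|\phi'_y(x,y)|+|g'_y(x,t,y)|\le c(1+|y|),\qquad |h'_u(s,t,u)|\le c(1+|u|).
$$

We write $y_u$ for the solution of (1.1) with control $u$. The state constraint is called *pointwise in time* if $\mathcal C=\{z\in X\mid z(t)\in C(t)\text{ for all }t\in[0,T]\}$ for some convex sets $C(t)\subset H$. Weak solutions of the state and adjoint systems are defined in Sections 3 and 4.

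**Theorem 2.1 (existence of optimal controls).** *Under (A1)–(A4), problem (P) has an optimal solution.*

**Theorem 2.2 (necessary optimality conditions).** *Assume (A1)–(A7), and let $(\bar y,\bar u)$ be optimal for (P). Then there exist $\lambda\ge0$ and $\mu\in\mathcal M([0,T];H)$ such that*

$$
(\lambda,\mu|_{]0,T]})\ne0,\qquad \langle\mu,z-\bar y\rangle\le0\quad\text{for all }z\in\mathcal C,\tag{2.1}
$$

$$
\int_\Sigma\Big(\lambda h'_u(s,t,\bar u)-\frac{\partial p}{\partial\nu}\Big)(u-\bar u)\,dsdt\ge0\quad\text{for all }u\in U_{ad}.\tag{2.2}
$$

*Here $\partial p/\partial\nu\in L^2(\Sigma)$, and $p$ is the unique weak solution of*

$$
\begin{cases}
p_{tt}-\Delta p=\lambda g'_y(x,t,\bar y)+\mu|_Q&\text{in }Q,\\
p=0&\text{on }\Sigma,\\
p(T)=0,\quad p_t(T)=-\lambda\phi'_y(x,\bar y(T))-\mu(\{T\})&\text{in }\Omega.
\end{cases}\tag{2.3}
$$

*If the state constraint is pointwise in time, then $\mu\in\mathcal M_b(]0,T];H)$. For any $\mathcal C$ satisfying (A4), one can take $\lambda=1$ provided that*

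$$
y_{\hat u}\in\operatorname{int}\mathcal C\quad\text{for some }\hat u\in U_{ad}.\tag{2.4}
$$

By linearity, (2.4) is the qualification condition of [12], written there for the pair $(y_{\hat u}-\bar y,\hat u-\bar u)$. Our statement differs from Theorem 2.2 of the report [12] in three places, where the printed text needs correction.

1. The terminal condition is printed as $p(T)=y_0$. The system actually studied there, [12, (4.1)], has $p(T)=0$.
2. The term $\partial p/\partial\nu$ in (2.2) is printed with a plus sign. For the outward normal, which is the convention in the Green formula [12, (4.5)], the sign must be minus.
3. The relation $\mu(\{0\})=0$ is asserted for every $\mathcal C$ satisfying (A4). We prove it for constraints that are pointwise in time, but it is false for general convex sets. The atom does not enter (2.2) or (2.3), and $\mu|_{]0,T]}$ always satisfies the inequality in (2.1) for those $z\in\mathcal C$ with $z(0)=y_0$.

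Example 5.1 shows that the last two corrections are unavoidable.

## 3 Weak Solutions and Existence of Optimal Controls

The facts about (1.1) recalled here are classical [8, 9]. We let the data $d=(f,u,y_0,y_1)$ range over

$$
D:=L^1(0,T;V^*)\times L^2(\Sigma)\times H\times V^*.
$$

Let $\Lambda=(-\Delta)^{1/2}$, with Dirichlet boundary conditions, and let $(e_k)\subset H^2(\Omega)\cap V$ be an orthonormal basis of $H$ with $\Lambda e_k=\omega_ke_k$. Denote by $\mathcal Z$ the space of finite sums $\sum\eta_k(t)e_k(x)$ with $\eta_k\in C^2[0,T]$.

**Definition 3.1 (weak solutions of the state equation).** *A function $y\in X\cap C^1([0,T];V^*)$ is a weak solution of (1.1) if, for $\tau=T$ and all $z\in\mathcal Z$,*

$$
\begin{aligned}
&\int_0^\tau(y,\Box z)\,dt+\langle y_t(\tau),z(\tau)\rangle-(y(\tau),z_t(\tau))\\
&\qquad=\int_0^\tau\langle f,z\rangle\,dt-\int_0^\tau\!\!\int_\Gamma u\frac{\partial z}{\partial\nu}\,dsdt-(y_0,z_t(0))+\langle y_1,z(0)\rangle.
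\end{aligned}\tag{3.1}
$$

By density and estimate (3.3) below, (3.1) extends to all $z$ vanishing on $\Sigma$ with $(\Box z,z(T),z_t(T))\in L^1(0,T;H)\times V\times H$. These are the test functions used in [12].

**Theorem 3.2 (well-posedness [8]).** *For each $d\in D$, system (1.1) has a unique weak solution $y=Sd$, and this solution attains its initial data. The operator $S\colon D\to X$ is linear and bounded. When $u=0$,*

$$
y(t)=\cos(t\Lambda)y_0+\Lambda^{-1}\sin(t\Lambda)y_1+\int_0^t\Lambda^{-1}\sin((t-\sigma)\Lambda)f(\sigma)\,d\sigma.\tag{3.2}
$$

**Proof.** For uniqueness, test with $z(T)=z_t(T)=0$ and $\Box z=\eta(t)e_k$, where $\eta$ is any continuous function.

The function (3.2) lies in $X\cap C^1([0,T];V^*)$ and satisfies $(y,e_k)''+\omega_k^2(y,e_k)=\langle f,e_k\rangle$. Hence it satisfies (3.1) with $u=0$ for every $\tau$. By Green's formula, each $w\in C^\infty(\overline Q)$ satisfies (3.1) for every $\tau$ with its own data $(\Box w,w|_\Sigma,w(0),w_t(0))$. Adding solutions of these two kinds solves (1.1) whenever $u$ is the restriction of a smooth function. Such data are dense in $D$, so it remains to prove a bound.

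For $z\in\mathcal Z$ put $E=\|\Box z\|_{L^1(0,\tau;H)}+\|z(\tau)\|_V+\|z_t(\tau)\|_H$. Then

$$
\max_{0\le t\le\tau}\big(\|z(t)\|_V+\|z_t(t)\|_H\big)+\Big\|\frac{\partial z}{\partial\nu}\Big\|_{L^2(\Gamma\times]0,\tau[)}\le cE,\tag{3.3}
$$

with $c$ independent of $z$ and $\tau\le T$. The bound on the first term is the energy inequality. For the second, choose $\beta\in C^1(\overline\Omega;\mathbb R^N)$ equal to $\nu$ on $\Gamma$, multiply $\Box z$ by $\beta\cdot\nabla z$, and integrate by parts. This gives Rellich's identity

$$
\begin{aligned}
\frac12\int_0^\tau\!\!\int_\Gamma\Big|\frac{\partial z}{\partial\nu}\Big|^2
={}&\big[(z_t,\beta\cdot\nabla z)\big]_0^\tau\\
&+\int_0^\tau\!\!\int_\Omega\Big(\frac{\operatorname{div}\beta}{2}(z_t^2-|\nabla z|^2)+\sum_{i,j}\partial_i\beta_j\,\partial_iz\,\partial_jz-(\Box z)\,\beta\cdot\nabla z\Big),
\end{aligned}
$$

whose right side is at most $cE^2$ by the energy inequality.

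In (3.1), take $\Box z=0$ with $z(\tau),z_t(\tau)$ arbitrary in the span of the $e_k$. By (3.3), the solutions constructed above satisfy $\|y(\tau)\|_H+\|y_t(\tau)\|_{V^*}\le c\|d\|_D$ for all $\tau$. Extension by continuity finishes the proof. $\triangle$

From now on, $j(u):=J(y_u,u)$ and $\mathcal F:=\{u\in U_{ad}\mid y_u\in\mathcal C\}$. Since $u\mapsto y_u$ is affine and continuous from $L^2(\Sigma)$ to $X$, the feasible set $\mathcal F$ is closed and convex.

**Proof of Theorem 2.1.** The functional $j$ is convex and satisfies $j(u)\ge\|u\|^2_{L^2(\Sigma)}$. It is lower semicontinuous in norm, by Fatou's lemma applied along subsequences for which $u_n$, $y_{u_n}$ and $y_{u_n}(T)$ converge almost everywhere. By (A4), $\inf_{\mathcal F}j$ is finite. The nested sets $\{u\in\mathcal F\mid j(u)\le\inf_{\mathcal F}j+1/n\}$ are therefore nonempty, bounded, closed and convex. They are weakly compact and have a common point, which is an optimal control. $\triangle$

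## 4 The Adjoint System

For $m\in\mathcal M_b(]0,T];H)$, consider

$$
\begin{cases}
p_{tt}-\Delta p=m|_Q&\text{in }Q,\\
p=0&\text{on }\Sigma,\\
p(T)=0,\quad p_t(T)=-m(\{T\})&\text{in }\Omega.
\end{cases}\tag{4.1}
$$

If $p\in H^1(Q)$ and $\Box p\in\mathcal M_b(Q)$, the normal trace of the field $(\nabla p,-p_t)$ on $\partial Q$ is the functional

$$
\gamma_p(y):=\int_Q(\nabla p\cdot\nabla y-p_ty_t)\,dxdt-\int_Qy\,d(\Box p),\qquad y\in C^\infty(\overline Q).
$$

Its restrictions to $\Sigma$, $\Omega\times\{0\}$ and $\Omega\times\{T\}$ define $\partial p/\partial\nu$, $p_t(0)$ and $-p_t(T)$, respectively. For smooth $p$ these are the classical traces. The following is the solution concept of [12].

**Definition 4.1 (weak solutions of the adjoint system).** *A function $p\in L^\infty(0,T;V)$ with $p_t\in L^\infty(0,T;H)$ and $\Box p\in\mathcal M_b(Q)$ is a weak solution of (4.1) if*

$$
\langle m,S(f,0,y_0,y_1)\rangle=\int_Qpf\,dxdt-\langle p_t(0),y_0\rangle+(p(0),y_1)\tag{4.2}
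$$

*for all $(f,y_0,y_1)\in L^2(Q)\times V\times H$.*

**Theorem 4.2 (adjoint arc and Green formula).** *For every $m\in\mathcal M_b(]0,T];H)$, system (4.1) has a unique weak solution $p$. It satisfies the equation in the sense of distributions and the terminal conditions in the sense of traces. Moreover, $\partial p/\partial\nu\in L^2(\Sigma)$, $p(0)\in V$, $p_t(0)\in H$, and*

$$
\langle m,S(0,u,0,0)\rangle=-\int_\Sigma u\frac{\partial p}{\partial\nu}\,dsdt\quad\text{for all }u\in L^2(\Sigma).\tag{4.3}
$$

**Proof.** Uniqueness follows from (4.2) with $y_0=y_1=0$. For existence, note that $d\mapsto\langle m,Sd\rangle$ is a bounded linear functional on $D$. Hence there is $(p,q,a,b)\in L^\infty(0,T;V)\times L^2(\Sigma)\times H\times V$ such that, for all $d\in D$,

$$
\langle m,Sd\rangle=\int_0^T\langle f,p\rangle\,dt-\int_\Sigma qu\,dsdt-(a,y_0)+\langle y_1,b\rangle.\tag{4.4}
$$

We make two substitutions in this identity.

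*First take $d=(\psi_t,0,0,\psi(0))$ with $\psi\in C^1([0,T];H)$.* Integrating by parts in (3.2) gives

$$
(Sd)(t)=\int_0^t\cos((t-\sigma)\Lambda)\psi(\sigma)\,d\sigma,
$$

so $|\langle m,Sd\rangle|\le\|m\|\,\|\psi\|_{L^1(0,T;H)}$. By (4.4), there is therefore $r\in L^\infty(0,T;H)$ with

$$
\int_0^T(p,\psi_t)\,dt+(b,\psi(0))=-\int_0^T(r,\psi)\,dt\quad\text{for all such }\psi.
$$

Taking $\psi$ with compact support in $]0,T[$ shows that $p_t=r$. For general $\psi$ the identity then reduces to $(p(T),\psi(T))+(b-p(0),\psi(0))=0$. Thus

$$
p_t\in L^\infty(0,T;H),\qquad p(T)=0,\qquad p(0)=b.\tag{4.5}
$$

*Next take $d=(\Box y,y|_\Sigma,y(0),y_t(0))$ with $y\in C^\infty(\overline Q)$.* Then $Sd=y$. Integrate $\int_Qp\,\Box y$ by parts once, using (4.5) and the fact that $p(t)\in V$. The terms containing $b$ cancel, and (4.4) becomes

$$
\langle m,y\rangle=\int_Q(\nabla p\cdot\nabla y-p_ty_t)\,dxdt-\int_\Sigma qy\,dsdt-(a,y(0)).
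$$

For $y\in C_c^\infty(Q)$ this says that $\Box p=m|_Q$. For general $y$ it then says that

$$
\gamma_p(y)=\int_\Sigma qy\,dsdt+(a,y(0))+(m(\{T\}),y(T)).
$$

In other words, $\partial p/\partial\nu=q$, $p_t(0)=a$ and $p_t(T)=-m(\{T\})$. Both (4.2) and (4.3) are now special cases of (4.4). $\triangle$

## 5 Proof of the Optimality Conditions

We use the Hahn–Banach theorem in the following form: two disjoint nonempty convex subsets of a normed space, one of them open, are separated by a nonzero continuous linear functional.

**Proof of Theorem 2.2.** By (A5)–(A7), we have $h'_u(\cdot,\bar u)\in L^2(\Sigma)$ and

$$
m_0:=g'_y(\cdot,\bar y)\,dt+\phi'_y(\cdot,\bar y(T))\,\delta_T\in\mathcal M_b(]0,T];H).
$$

The same growth bounds and dominated convergence show that the derivative of $j$ at $\bar u$ in the direction $u-\bar u$ is

$$
L(u):=\langle m_0,y_u-\bar y\rangle+\int_\Sigma h'_u(s,t,\bar u)(u-\bar u)\,dsdt.
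$$

The function $L$ is affine and $L(\bar u)=0$. Since $\bar u$ minimizes $j$ on the convex set $\mathcal F$, we have $L\ge0$ on $\mathcal F$. Hence the convex subsets

$$
\{(L(u),y_u)\mid u\in U_{ad}\}\qquad\text{and}\qquad]-\infty,0[\,\times\operatorname{int}\mathcal C
$$

of $\mathbb R\times X$ are disjoint. The second is open and nonempty, with closure $]-\infty,0]\times\mathcal C$. Separation gives a nonzero pair $(\lambda,\mu)\in\mathbb R\times X^*$ such that

$$
\lambda\alpha+\langle\mu,z\rangle\le\lambda L(u)+\langle\mu,y_u\rangle\quad\text{for all }\alpha\le0,\ z\in\mathcal C,\ u\in U_{ad}.\tag{5.1}
$$

The choice $(\alpha,z,u)=(-1,\bar y,\bar u)$ gives $\lambda\ge0$. The choice $\alpha=0$, $u=\bar u$ gives the inequality in (2.1).

Apply Theorem 4.2 to $m=\lambda m_0+\mu|_{]0,T]}$, for which (4.1) is exactly (2.3). The function $y_u-\bar y=S(0,u-\bar u,0,0)$ vanishes at $t=0$, so (4.3) yields

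$$
\lambda L(u)+\langle\mu,y_u-\bar y\rangle=\int_\Sigma\Big(\lambda h'_u(s,t,\bar u)-\frac{\partial p}{\partial\nu}\Big)(u-\bar u)\,dsdt.\tag{5.2}
$$

For $u\in U_{ad}$ the left side is nonnegative, by (5.1) with $\alpha=0$ and $z=\bar y$. This proves (2.2).

*Nontriviality.* By (A4), the constant function $y_0+\xi$ lies in $\mathcal C$ for all small $\xi\in H$. If $\mu|_{]0,T]}=0$, the inequality in (2.1) gives $(\mu(\{0\}),\xi)\le0$ for all these $\xi$. Then $\mu=0$, and hence $\lambda\ne0$. This completes (2.1).

*Pointwise constraints.* Let $\theta_\varepsilon(t)=\max\{1-t/\varepsilon,0\}$. If $\mathcal C$ is pointwise in time, it contains $z=(1-\theta_\varepsilon)\bar y+\theta_\varepsilon(y_0+\xi)$ for the same $\xi$. Insert this $z$ in (2.1) and let $\varepsilon\downarrow0$. Dominated convergence gives $(\mu(\{0\}),\xi)\le0$, so $\mu(\{0\})=0$.

*Normality.* Suppose that (2.4) holds and $\lambda=0$. By (5.1) with $u=\hat u$, the nonzero functional $\mu$ attains its maximum over $\mathcal C$ at the interior point $y_{\hat u}$, which is impossible. Thus $\lambda>0$, and we divide $(\lambda,\mu,p)$ by $\lambda$. $\triangle$

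We close by justifying the corrections made in Section 2.

**Example 5.1 (the sign and the initial atom).** Let $e$ be the normalized positive first Dirichlet eigenfunction, which is bounded, and let $\Lambda e=\omega e$. Take

$$
f=y_0=y_1=0,\quad U_{ad}=L^2(\Sigma),\quad \phi=(y-e(x))^2,\quad g=0,\quad h=u^2.
$$

Testing (3.1) with $z=\omega^{-1}\sin(\omega(t-T))e$ gives

$$
\ell(u):=(y_u(T),e)=\int_\Sigma u\,\frac{\sin(\omega(t-T))}{\omega}\,\frac{\partial e}{\partial\nu}\,dsdt.
$$

This functional is nonzero because $\int_\Gamma\partial e/\partial\nu=-\omega^2\int_\Omega e\ne0$. Hence the unique minimizer $u^*$ over $L^2(\Sigma)$ of

$$
j(u)=\|y_u(T)\|_H^2+\|u\|_{L^2(\Sigma)}^2-2\ell(u)+1
$$

satisfies $j(u^*)<j(0)$, and so $\ell(u^*)>0$. Both choices of $\mathcal C$ below satisfy (A1)–(A7).

(a) Let $\mathcal C=X$. Then $\bar u=u^*$, and (2.1) forces $\mu=0$ and $\lambda>0$. Since $L=0$, identity (5.2) gives $\partial p/\partial\nu=2\lambda u^*\ne0$. With a plus sign, (2.2) would instead require $\partial p/\partial\nu=-2\lambda u^*$.

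(b) Let $\mathcal C=\{z\in X\mid (z(0)+z(T),e)\le\ell(u^*)/2\}$. Any $\mu$ satisfying (2.1) is bounded above on this half-space, so it is a nonnegative multiple of $e(\delta_0+\delta_T)$. If $\mu(\{0\})=0$, then $\mu=0$ and $\lambda>0$. Relations (2.2) and (5.2) now give $j'(\bar u)=0$, that is, $\bar u=u^*$. But $u^*$ is not feasible. Every multiplier therefore has an atom at $t=0$.
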